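# Decomposition Algorithms for Support Vector Machines with Run Time Linear in the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the time needed to solve the dual of the soft margin support vector machine (SVM) without storing the Gram matrix. Hush and Scovel gave a decomposition algorithm that reaches accuracy $\epsilon$ in time $O(LC^2m^5\log m/\epsilon)$. Here $m$ is the number of samples, $C$ is the slack multiplier and $L$ bounds the kernel. Later work reduced the number of iterations, but each iteration still costs order $m$. We reduce this cost to the effective dimension $d\le m$ of the Gram matrix, up to logarithms. For every instance our randomized algorithm attains relative accuracy $\delta$ in time $\tilde O(m(1+d)\sqrt{1+CL/\delta})$ and storage $O(m\log(2+CL/\delta))$, including all preprocessing. It does not need to know $d$. We also prove that the factor $md$ is optimal up to logarithms among all algorithms that access the data through kernel evaluations, whatever their storage.

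## 1 Introduction

Training a soft margin SVM (Cortes & Vapnik, 1995) on $m$ samples means solving a quadratic program whose $m\times m$ Gram matrix is often too large to store. Decomposition algorithms change a few variables at a time and recompute the columns they need. Hush and Scovel (2003) proved that one such algorithm brings the criterion within $\epsilon$ of its optimum in $4LC^2m^4/\epsilon$ iterations of cost $O(m\log m)$ each, when $\sqrt{1/2}\le C\le mL$. They also asked how the accuracy should be normalized as $m$ grows. The iteration count has since been lowered considerably, as we review in section 5. However, when a constant fraction of the samples are support vectors, an algorithm that computes a column for every variable it changes must spend order $m^2$ time.

In this paper we remove that obstacle. We normalize the error by the optimal value, and show that relative accuracy $\delta$ can be attained in nearly linear storage and time

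$$\tilde O\Big(m(1+d)\sqrt{1+CL/\delta}\Big),\qquad d=\sum_{j=1}^m\frac{\sigma_j}{\sigma_j+\delta/C},\tag{1}$$

where the $\sigma_j$ are the eigenvalues of the Gram matrix. The bound for accelerated coordinate methods has $m$ in place of $1+d$. Low rank methods also exploit a small $d$, but they store a factorization and their cost is superlinear in $d$.

Our algorithm represents the gradient on $\tilde O(1+d)$ samples, called *landmarks*, and never stores or factors their Gram matrix. The main observation is that a constant number of coordinate steps on the landmarks, for each step on the dual variables, keeps this representation accurate enough. We also show how to find the landmarks within the time (1), and we prove a lower bound that matches (1) up to logarithms when $CL/\delta$ is fixed. The next section states the problem and two standard tools.

## 2 Preliminaries

Let $(x_1,y_1),\dots,(x_m,y_m)$ be samples with $y_i\in\{-1,1\}$ and both classes present. Let $K$ be a positive semi-definite kernel, and write $K(x_i,x_j)=z_i\cdot z_j$ with the $z_i$ in a Euclidean space of dimension at most $m$. Put

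$$Z=[y_1z_1,\dots,y_mz_m],\qquad Q=Z^TZ,\qquad \Sigma=ZZ^T,\qquad B=[0,C]^m.$$

The Wolfe dual problem is

$$\max\ R(\lambda)=-\tfrac12\lambda\cdot Q\lambda+\lambda\cdot 1\qquad\text{s.t.}\quad\lambda\in B,\quad\lambda\cdot y=0.\tag{2}$$

Let $\lambda^*$ be a solution and $R^*=R(\lambda^*)$. Let $L>0$ be a known upper bound on the diagonal of $Q$. The constant used by Hush and Scovel, the largest norm of a $2\times2$ principal submatrix, is such a bound. We write $|\cdot|$ for the Euclidean norm. Arithmetic operations on real numbers, random draws and kernel evaluations have unit cost.

**Lemma 1.** *We have $\min\{C,1/(2L)\}\le R^*\le Cm$ and $|\lambda^*|^2\le 2CR^*$.*

*Proof.* Giving weight $t=\min\{C,1/(2L)\}$ to one sample from each class yields $R\ge 2t-2Lt^2\ge t$. Also $R^*\le\lambda^*\cdot1\le Cm$. The point $t\lambda^*$ is feasible for $0\le t\le1$, so the derivative of $R(t\lambda^*)$ at $t=1$ is nonnegative. This says $\lambda^*\cdot Q\lambda^*\le\lambda^*\cdot1$. Hence $2R^*\ge\lambda^*\cdot 1\ge|\lambda^*|^2/C$. ♦

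Fix $\delta\in(0,1)$, define $d$ by (1), and put $\mu=\delta/(8C)$. Let $D$ be the least positive integer with $4^D\mu\ge L$. In the upper bounds we increase $L$ so that

$$L=4^D\mu,$$

which changes $1+CL/\delta$ by at most a constant factor. Then set

$$\eta=\frac\delta6\min\Big\{C,\frac1{2L}\Big\},\qquad\Theta=\frac{m(1+CL)}{\delta}.$$

The notation $\tilde O$ hides a fixed power of $\log\Theta$. "With high probability" means with failure probability at most $\Theta^{-c}$, for a constant $c$ that we may choose. The ratios $L/\mu$, $C/\eta$ and $LC^2/\eta$ are all at most $\Theta^{O(1)}$.

We use two published results. The first is the convergence theorem for accelerated randomized coordinate descent (Nesterov, 2012; Lee & Sidford, 2013), combined with Markov's inequality. The second is the matrix Bernstein inequality (Tropp, 2012).

**Fact 1.** *Let $M$ be a symmetric $n\times n$ matrix with $M\succeq tI\succ0$, whose diagonal entries are at most $a$ and whose entries can be computed at unit cost. Given $v$ and $\zeta\in(0,\frac12)$, a vector $\beta$ with $|\beta-M^{-1}v|\le\zeta|v|/t$ can be found with probability at least $1-\zeta$ in time $O(n^2\sqrt{a/t}\,\log(1/\zeta))$ and storage $O(n)$.*

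**Fact 2.** *Let $W_i$ be independent symmetric random matrices of order at most $m$, with $EW_i=0$, $\|W_i\|\le a$ and $\|\sum_iEW_i^2\|\le\nu$. Then for $\tau>0$,*

$$\Pr\Big(\Big\|\sum_iW_i\Big\|\ge\tau\Big)\le2m\exp\Big(-\frac{\tau^2}{2\nu+2a\tau/3}\Big).$$

## 3 Approximation of the Gram Matrix using Landmarks

We replace $Q$ by a regularized Nyström approximation (Williams & Seeger, 2001; Alaoui & Mahoney, 2015), built from a weighted subset of the samples.

**Definition 1.** A *landmark matrix* is a matrix $V$ with $n\le m$ columns, each a scalar multiple of a column of $Z$ and of squared norm at most $6mL/n$, such that

$$\Sigma+\mu I\preceq2(VV^T+\mu I).\tag{3}$$

A landmark matrix is stored as $n$ indices and $n$ scalars. Given one, define

$$U=V^TZ,\qquad M_t=V^TV+tI,\qquad Q_t=U^TM_t^{-1}U.$$

An entry of $U$ or $M_t$ costs one kernel evaluation. None of these three matrices is ever stored. The first assertion below is standard. The second says that a small residual in the landmark system implies a small error in the whole gradient, with no condition number involved.

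**Theorem 1.** *For $\mu\le t\le t'$ and all $r\in\mathbb R^n$,*

$$0\preceq Q_{t'}\preceq Q_t\preceq Q\preceq Q_t+2tI,\tag{4}$$

$$|U^TM_t^{-1}r|^2\le2|r|^2.\tag{5}$$

*Proof.* The first two inequalities in (4) follow from $0\prec M_{t'}^{-1}\preceq M_t^{-1}$. The identity $VM_t^{-1}V^T=I-t(VV^T+tI)^{-1}$ gives

$$Q-Q_t=tZ^T(VV^T+tI)^{-1}Z\succeq0.$$

Inequality (3) remains true with $t$ in place of $\mu$, so $Q-Q_t\preceq2tZ^T(\Sigma+tI)^{-1}Z\preceq2tI$. Finally, (3) gives

$$UU^T=V^T\Sigma V\preceq2(V^TV)^2+\mu V^TV\preceq2M_t^2,$$

which is (5). ♦

## 4 A Decomposition Algorithm with Inexpensive Iterations

Section 5 reduces (2) to a sequence of problems of the form

$$\min_{u\in B}\ F(u)=\tfrac12(u+s)\cdot Q_L(u+s)+\tfrac\rho2|u|^2-c\cdot u,\qquad\rho\ge L,\tag{6}$$

with given vectors $s$ and $c$. In this section $M=M_L$.

An exact partial derivative of $F$ requires the solution of $M\beta=U(u+s)$, and this solution changes whenever $u$ does. Algorithm $A_1$ keeps only an approximate solution $\beta$ and its residual $r=U(u+s)-M\beta$. Each iteration solves a quadratic program in a single variable, taken either from $u$ or from $\beta$.

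**Algorithm $A_1$: Decomposition with Landmarks.**

INPUTS: $V,s,c,\rho$ and a number of iterations. OUTPUT: $u$.

1. Set $u\leftarrow0$, $\beta\leftarrow0$, $r\leftarrow Us$.
2. In each iteration do (a) with probability $1/64$, and do (b) otherwise.
   - (a) Draw $i$ uniformly from $\{1,\dots,m\}$ and compute $g_i=(U^T\beta)_i+\rho u_i-c_i$. Let $\Delta_i$ minimize $g_i\Delta+2\rho\Delta^2$ subject to $u_i+\Delta\in[0,C]$. Add $\Delta_i$ to $u_i$, and add $\Delta_i$ times column $i$ of $U$ to $r$.
   - (b) Draw $j$ uniformly from $\{1,\dots,n\}$ and let $\Delta=r_j/M_{jj}$. Add $\Delta$ to $\beta_j$, and subtract $\Delta$ times column $j$ of $M$ from $r$.

The initialization costs $O(mn)$, each iteration costs $O(n)$, and the storage is $O(m)$. The analysis adds the error of the landmark system to the error in the criterion. Potentials of this kind are familiar from descent-ascent methods (Yang, Kiyavash, & He, 2020).

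**Theorem 2.** *Let $F^*$ be the optimal value of (6), and let $\Phi_k$ be the value of*

$$\Phi=F(u)-F^*+\tfrac12r\cdot M^{-1}r$$

*after $k$ iterations of Algorithm $A_1$. Then $E\Phi_k\le\big(1-\frac1{512m}\big)^k\Phi_0$.*

*Proof.* Condition on the current state. Let $g=U^T\beta+\rho u-c$ and $e=U^TM^{-1}r$. Then $\nabla F(u)=g+e$, and $|e|^2\le2|r|^2$ by (5).

Step (a) changes $F$ by $(g_i+e_i)\Delta_i+\frac12((Q_L)_{ii}+\rho)\Delta_i^2$. It changes $\frac12r\cdot M^{-1}r$ by $e_i\Delta_i+\frac12(Q_L)_{ii}\Delta_i^2$. Since $(Q_L)_{ii}\le Q_{ii}\le\rho$, the change in $\Phi$ is at most

$$g_i\Delta_i+2e_i\Delta_i+\tfrac32\rho\Delta_i^2\ \le\ g_i\Delta_i+2\rho\Delta_i^2+\frac{2e_i^2}\rho.\tag{7}$$

Let $u+v$ be the minimizer of (6). The step $v_i/8$ is feasible for every $i$, so

$$\sum_i(g_i\Delta_i+2\rho\Delta_i^2)\le\frac18\Big(g\cdot v+\frac\rho4|v|^2\Big)\le\frac18\Big(F^*-F(u)+\frac{|e|^2}\rho\Big).$$

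The last inequality uses strong convexity, $\nabla F(u)\cdot v\le F^*-F(u)-\frac\rho2|v|^2$, together with $-e\cdot v\le|e|^2/\rho+\frac\rho4|v|^2$. Averaging (7) over $i$, the expected change of $\Phi$ under step (a) is at most

$$\frac1m\Big(-\frac{F(u)-F^*}8+\frac{17|r|^2}{4L}\Big).$$

Step (b) leaves $F$ unchanged and lowers $\frac12r\cdot M^{-1}r$ by $r_j^2/(2M_{jj})$. Definition 1 gives $M_{jj}\le7mL/n$, so the expected decrease is at least $|r|^2/(14mL)$.

Weighting the two cases by $1/64$ and $63/64$, the expected change of $\Phi$ is at most

$$\frac1{64m}\Big(-\frac{F(u)-F^*}8-\frac{|r|^2}{4L}\Big)\le-\frac{\Phi}{512m},$$

where we used $M\succeq LI$. ♦

## 5 Convergence

To compare rates we put $\epsilon=\delta Cm$. By Lemma 1, relative accuracy $\delta$ implies absolute accuracy $\epsilon$.

Simon (2004), Hush, Kelly, Scovel, and Steinwart (2006), and List and Simon (2007) improved the selection of rate certifying pairs. Their algorithms take $O(LC^2m^2/\epsilon+m\log(1/\delta))$ iterations of cost $O(m)$, for a run time of $\tilde O(m^2(1+CL/\delta))$. Accelerated dual coordinate methods (Lin, Lu, & Xiao, 2015; Shalev-Shwartz & Zhang, 2016) solve the problem without the equality constraint in $\tilde O(m\sqrt{1+CL/\delta})$ iterations. With a kernel each iteration reads a column of $Q$. The constraint can be restored by bisection, so we regard

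$$\tilde O\big(m^2\sqrt{1+CL/\delta}\big)\tag{8}$$

as the benchmark for linear storage.

A second line of work factors a low rank approximation of $Q$ (Fine & Scheinberg, 2001). The method of Musco and Musco (2017) finds a suitable factor with $\tilde O(md)$ kernel evaluations and $\tilde O(md^2)$ further operations. Fast matrix multiplication, with exponent $\omega$, lowers the latter count to about $md^{\omega-1}$. The factor has order $md$ entries. Once it is available one can apply a linear SVM solver, or the interior point method of Gu, Song, and Zhang (2025), which takes time $\tilde O(md^{(\omega+1)/2})$.

We now obtain the iteration count of the accelerated methods with iterations of cost $O(n)$, and then show that $n=\tilde O(1+d)$ can be achieved.

### 5.1 Convergence Rate over the Box

For $|b|\le b_0:=1+mCL$ let $R_b(\lambda)=R(\lambda)-b\,\lambda\cdot y$. We maximize $R_b$ over $B$ approximately by minimizing

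$$f(\lambda)=\tfrac12\lambda\cdot(Q_\mu+2\mu I)\lambda-(1-by)\cdot\lambda.$$

By (4),

$$-f(\lambda)\le R_b(\lambda)\le-f(\lambda)+\mu|\lambda|^2.\tag{9}$$

Let $t_\ell=4^{-\ell}L$, so that $t_0=L$ and $t_D=\mu$. For $1\le\ell\le D$ put $H_\ell=Q_{t_\ell}-Q_{t_{\ell-1}}$, adding $2\mu I$ when $\ell=D$. Then $f=f_0+f_1+\dots+f_D$, where

$$f_0(\lambda)=\tfrac12\lambda\cdot Q_L\lambda-(1-by)\cdot\lambda,\qquad f_\ell(\lambda)=\tfrac12\lambda\cdot H_\ell\lambda,$$

and (4) gives

$$0\preceq H_\ell\preceq10t_\ell I.\tag{10}$$

Algorithm $A_1$ handles $f_0$. Products with $H_\ell$ become more expensive as $\ell$ grows, but $H_\ell$ also becomes smaller, so we refresh its gradient only once in $2^\ell$ steps. Evaluating two smooth terms at different rates is the idea of accelerated gradient sliding (Lan & Ouyang, 2022). The scheme below treats $D$ rates in one loop, so constant factors do not compound across levels.

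Let $T=2^D\lceil\sqrt{20D}\rceil$ and $a_k=2k-1$. Step $k$ produces a point $u_k\in B$, and we set

$$\lambda_0=0,\qquad\lambda_k=\frac1{k^2}\sum_{j\le k}a_ju_j.$$

For each level $1\le\ell\le D$ divide $\{1,\dots,T\}$ into consecutive *blocks* of length $2^\ell$. For a block $J=\{p+1,\dots,q\}$ define

$$a_J=q^2-p^2=\sum_{k\in J}a_k,\qquad\bar u_J=\frac1{a_J}\sum_{k\in J}a_ku_k.$$

Let $\hat u_J$ be the average $\bar u$ of the preceding block on the same level, or $0$ for the first block.

**Algorithm $A_2$: Acceleration with Several Rates.**

INPUTS: $V,b$. OUTPUT: $\lambda_T$.

For $k=1,\dots,T$:

1. For each block $J=\{p+1,\dots,q\}$ that begins at $k$, with level $\ell$, set $\gamma_J=(p^2\lambda_p+a_J\hat u_J)/q^2$. Use Fact 1 to compute $g_J$ with

$$C\,\|g_J-H_\ell\gamma_J\|_1\le\eta/D.\tag{11}$$

2. With sums taken over the $D$ blocks containing $k$, let $w_k=\sum_{J\ni k}20La_k/a_J$ and

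$$\Psi_k(u)=k^2f_0\Big(\frac{(k-1)^2\lambda_{k-1}+a_ku}{k^2}\Big)+a_k\sum_{J\ni k}\Big(g_J\cdot u+\frac{20L}{a_J}|u-\hat u_J|^2\Big).$$

3. Use Algorithm $A_1$ to find $u_k\in B$ with

$$\Psi_k(u_k)+w_k|v-u_k|^2\le\Psi_k(v)+\eta\qquad\text{for all }v\in B.\tag{12}$$

**Theorem 3.** *Given a landmark matrix with $n$ columns, Algorithm $A_2$ can be run in time $\tilde O(mn\sqrt{L/\mu})$ and storage $O(mD)$. With high probability its output satisfies*

$$R_b(\lambda_T)\ge R_b(v)-2\mu|v|^2-2\eta\qquad\text{for all }v\in B.\tag{13}$$

*Proof.* We first derive (13) from (11) and (12). By convexity the first term of $\Psi_k(v)$ is at most $(k-1)^2f_0(\lambda_{k-1})+a_kf_0(v)$. The first term of $\Psi_k(u_k)$ equals $k^2f_0(\lambda_k)$. Sum (12) over $k$ and apply Jensen's inequality within each block. This gives

$$T^2\big(f_0(\lambda_T)-f_0(v)\big)+\sum_J\Big(a_Jg_J\cdot(\bar u_J-v)+20L\big(|\bar u_J-\hat u_J|^2+|v-\bar u_J|^2-|v-\hat u_J|^2\big)\Big)\le T\eta,$$

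where the sum is over all blocks of all levels. On each level the last two squares telescope to at least $-|v|^2$. Therefore

$$T^2\big(f_0(\lambda_T)-f_0(v)\big)+\sum_J\Big(a_Jg_J\cdot(\bar u_J-v)+20L|\bar u_J-\hat u_J|^2\Big)\le20LD|v|^2+T\eta.\tag{14}$$

Now fix a block $J=\{p+1,\dots,q\}$ of level $\ell$, and let $\tau$ be the affine function tangent to $f_\ell$ at $\gamma_J$. We have

$$q^2\lambda_q=p^2\lambda_p+a_J\bar u_J,\qquad\lambda_q-\gamma_J=\frac{a_J}{q^2}(\bar u_J-\hat u_J),\qquad \frac{a_J}q\le2^{\ell+1}.$$

Hence by (10),

$$q^2f_\ell(\lambda_q)\le p^2\tau(\lambda_p)+a_J\tau(\bar u_J)+20L|\bar u_J-\hat u_J|^2.$$

Using $\tau\le f_\ell$, the identity $\tau(\bar u_J)=\tau(v)+H_\ell\gamma_J\cdot(\bar u_J-v)$, and (11), we obtain

$$q^2f_\ell(\lambda_q)-p^2f_\ell(\lambda_p)-a_Jf_\ell(v)\le a_Jg_J\cdot(\bar u_J-v)+20L|\bar u_J-\hat u_J|^2+a_J\eta/D.$$

Sum this over all blocks and substitute into (14). Since $T^2\ge20DL/\mu$,

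$$f(\lambda_T)-f(v)\le\frac{20LD}{T^2}|v|^2+2\eta\le\mu|v|^2+2\eta.$$

Together with (9) this proves (13).

Next consider the cost of (11). A product with $H_\ell$ needs products with $U$ and $U^T$, which cost $O(mn)$. It also needs the solution of two systems with matrices $M_t$, where $t_\ell\le t\le L$. We have $\|U\|^2\le6m^2L^2$ and $\gamma_J\in B$, so $\zeta=\Theta^{-O(1)}$ suffices in Fact 1. The diagonal of $M_t$ is at most $7mL/n$, so each system costs

$$\tilde O\Big(n^2\sqrt{mL/(nt_\ell)}\Big)\le\tilde O(2^\ell mn).$$

Level $\ell$ has $T/2^\ell$ blocks. All levels together therefore cost $\tilde O(mnT)$.

Finally consider (12). The level 1 block containing $k$ has $a_k/a_J\ge1/4$, so $5L\le w_k\le20LD$. Up to an additive constant, $(k^2/a_k^2)\Psi_k$ has the form (6) with

$$s=\frac{(k-1)^2}{a_k}\lambda_{k-1},\qquad\rho=\frac{2w_kk^2}{a_k^2}\ge L,\qquad c=\frac{k^2}{a_k}\Big(1-by-\sum_{J\ni k}\Big(g_J-\frac{40L}{a_J}\hat u_J\Big)\Big).$$

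The minimizer $u^*$ of $\Psi_k$ over $B$ satisfies (12) with $0$ in place of $\eta$, because $\Psi_k-w_k|\cdot|^2$ is convex. Suppose that $\Psi_k(u_k)\le\Psi_k(u^*)+\zeta$. Then $w_k|u_k-u^*|^2\le\zeta$. As $B$ has diameter $C\sqrt m$, condition (12) holds whenever $\zeta+2C\sqrt{mw_k\zeta}\le\eta$. Thus $\zeta=\eta\,\Theta^{-O(1)}$ suffices.

In Theorem 2 we have $\Phi_0\le s\cdot Qs+C\|c\|_1\le\eta\,\Theta^{O(1)}$. By Markov's inequality, $\tilde O(m)$ iterations of Algorithm $A_1$ achieve (12) with high probability. The $T$ calls cost $\tilde O(mnT)$, and $T=\tilde O(\sqrt{L/\mu})$. A union bound covers all the randomized calls. Each level stores a constant number of vectors of length $m$. ♦

### 5.2 Restoring the Equality Constraint

We enforce $\lambda\cdot y=0$ by the standard device of bisecting on its multiplier and mixing the solutions at the two endpoints.

**Theorem 4.** *Given a landmark matrix, $\tilde O(1)$ calls of Algorithm $A_2$ produce a feasible point $\lambda$ of (2) that satisfies $R(\lambda)\ge(1-\delta)R^*$ with high probability.*

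*Proof.* Let $\underline R=R^*-2\mu|\lambda^*|^2-2\eta$. Call a point of $B$ *good for $b$* if its value under $R_b$ is at least $\underline R$. Since $R_b(\lambda^*)=R^*$, Algorithm $A_2$ returns a good point with high probability.

We maintain numbers $b^-<b^+$ and points $\lambda^-,\lambda^+$ that are good for them, with $\lambda^-\cdot y\ge0\ge\lambda^+\cdot y$. Initially $b^\pm=\pm b_0$. On $B$ we have $|1-(Q\lambda)_i|\le b_0$, so each partial derivative of $R_{\pm b_0}$ has constant sign. Thus $R_{b_0}$ is maximized by giving weight $C$ to the negative class and $0$ to the positive class, and $R_{-b_0}$ is maximized by the reverse assignment. These are the initial $\lambda^+$ and $\lambda^-$.

Run Algorithm $A_2$ at the midpoint of $[b^-,b^+]$, and replace the endpoint indicated by the sign of $\lambda_T\cdot y$. After $O(\log\Theta)$ repetitions, $b^+-b^-\le\eta/(Cm)$. Choose $\theta\in[0,1]$ so that $\lambda=\theta\lambda^-+(1-\theta)\lambda^+$ satisfies $\lambda\cdot y=0$. By concavity,

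$$R(\lambda)\ge\underline R+\theta b^-\lambda^-\cdot y+(1-\theta)b^+\lambda^+\cdot y=\underline R-(b^+-b^-)\,\theta\,\lambda^-\cdot y\ge\underline R-\eta.$$

By Lemma 1, each of $2\mu|\lambda^*|^2$ and $3\eta$ is at most $\delta R^*/2$. ♦

### 5.3 Efficient Computation of a Landmark Matrix

We find landmarks by repeatedly discarding about half of the columns that have small ridge leverage scores. Repeated halving appears in Cohen et al. (2015), and scores computed on subsets of the data appear in Calandriello, Lazaric, and Valko (2017). To avoid any factorization we estimate the scores with the diagonal estimator of Bekas, Kokiopoulou, and Saad (2007) and with Fact 1. The linear systems become harder as the weights grow, but their number shrinks faster.

Set

$$\kappa=\lceil\log_2m\rceil+1,\qquad\alpha=10^{-3}\kappa^{-3},\qquad\pi=\tfrac12(1-1/\kappa)\ge\tfrac14.$$

For a matrix $G$, the *scores* of its columns are the diagonal entries of

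$$P=G^T(GG^T+\mu I)^{-1}G=I-\mu(G^TG+\mu I)^{-1}.$$

**Algorithm $A_3$: Landmark Algorithm.**

INPUTS: the samples and $\mu$. OUTPUT: $V$.

1. For $n=1,2,4,\dots$ with $n<m$, make the following trial. Let $h=\lceil\log_2(m/n)\rceil$, and let $X$ be $Z$ padded with zero columns to $2^hn$ columns. In rounds $k=0,\dots,h-1$:
   - (a) Split the $N=2^{h-k}n$ columns of $X$ into groups of $n$. Estimate the scores within each group to accuracy $\alpha/2$.
   - (b) Keep each column whose estimate is at least $\alpha$. Keep each of the others independently with probability $\pi$, multiplying it by $\pi^{-1/2}$.
   - (c) If more than $N/2$ columns are kept, abandon the trial. Otherwise pad them with zero columns to form a new $X$ with $N/2$ columns.

   If all $h$ rounds are completed, return $X$.
2. If every trial is abandoned, return $Z$.

**Lemma 2.** *With probability at least $0.96$, Algorithm $A_3$ returns a landmark matrix with $n=\tilde O(1+d)$ columns in time $\tilde O(m(1+d)\sqrt{L/\mu})$. It uses storage $O(m)$.*

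*Proof.* There are fewer than $\kappa$ trials, each with $h\le\kappa-1$ rounds. After $k$ rounds every column has squared norm at most $\pi^{-k}L\le3\cdot2^kL$. For $k=h$ this is at most $6mL/n$, as Definition 1 requires. The matrix $Z$ is itself a landmark matrix.

To estimate $P_{ii}$ we average $\xi_i(P\xi)_i$ over $\nu$ independent vectors $\xi$ of random signs. The error of one term is $\sum_{j\ne i}P_{ij}\xi_i\xi_j$, and $\sum_jP_{ij}^2\le1$. By Hoeffding's inequality the average errs by more than $\alpha/4$ with probability at most $2\exp(-\nu\alpha^2/32)$. Take $\nu=\tilde O(1)$, and compute each $P\xi$ to accuracy $\alpha/4$ by Fact 1. Then with probability at least $0.99$ all estimates made by the algorithm are accurate.

Round $k$ has $2^{h-k}$ groups, and each costs $\tilde O(n^2\sqrt{2^kL/\mu})$. A trial therefore costs $\tilde O(mn\sqrt{L/\mu})$. The same bound, with the last value of $n$, holds for all trials together.

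We now verify (3). Let $\Sigma_k=XX^T$ at the start of round $k$, and condition on the past and on accurate estimates. For a column $X_i$ that is subject to sampling put $v_i=(\Sigma_k+\mu I)^{-1/2}X_i$. Its group $G$ satisfies $GG^T\preceq\Sigma_k$, so $|v_i|^2\le P_{ii}\le2\alpha$. Also $\sum_iv_iv_i^T\preceq I$.

Let $\chi_i$ indicate that the column is kept. The matrices $W_i=(\chi_i/\pi-1)v_iv_i^T$ have mean zero, $\|W_i\|\le6\alpha$ and $\|\sum_iEW_i^2\|\le6\alpha$. By Fact 2 with $\tau=1/(2\kappa)$,

$$\Sigma_{k+1}+\mu I\succeq\Big(1-\frac1{2\kappa}\Big)(\Sigma_k+\mu I)$$

except with probability $2m\exp(-19\kappa)$. Over all rounds of all trials these exceptions have total probability below $0.01$. Since $(1-1/(2\kappa))^h\ge1/2$, the returned matrix satisfies (3).

It remains to bound $n$. The function $\varphi(A)=\operatorname{tr}A(A+\mu I)^{-1}$ is increasing and concave on positive semi-definite matrices, and $\varphi(\Sigma)\le8d$. Let $n_0$ be the least power of two that is at least $800\kappa^2(1+8d)/\alpha$. If $n_0\ge m$ there is nothing to prove, so consider the trial with $n=n_0$.

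Step (b) is unbiased. If we set $\Sigma_k=0$ after an abandonment, it follows that $E\Sigma_k\preceq\Sigma$, and hence $E\varphi(\Sigma_k)\le8d$. By Markov's inequality, with probability at least $0.99$ we have $\varphi(\Sigma_k)\le100\kappa(1+8d)$ in every round.

The scores in a group sum to $\varphi(GG^T)\le\varphi(\Sigma_k)$. A column that is kept without sampling has score at least $\alpha/2$. So each group has at most $n/(4\kappa)$ such columns, and a round has at most $N/(4\kappa)$. By Hoeffding's inequality at most $\pi N+N/(4\kappa)$ other columns are kept, except with probability $\exp(-N/(8\kappa^2))\le0.01/\kappa$. The total is then at most $N/2$, so the trial is not abandoned. Adding the four failure probabilities completes the proof. ♦

### 5.4 Summary of Rates

We combine Lemma 2 with Theorems 3 and 4, noting that $L/\mu=O(1+CL/\delta)$ in terms of the original $L$. This gives our main result.

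**Theorem 5.** *For every instance of (2) and every $\delta\in(0,1)$, with probability at least $9/10$ the algorithm above returns a feasible $\lambda$ with $R(\lambda)\ge(1-\delta)R^*$ after*

$$\tilde O\Big(m(1+d)\sqrt{1+CL/\delta}\Big),\qquad d=\operatorname{tr}Q\Big(Q+\frac\delta CI\Big)^{-1},$$

*arithmetic operations and kernel evaluations. It uses storage $O(m\log(2+CL/\delta))$.*

For an absolute accuracy $\epsilon<Cm$ take $\delta=\epsilon/(Cm)$. The run time becomes

$$\tilde O\Big(m(1+d)\big(1+C\sqrt{mL/\epsilon}\big)\Big),\qquad d\le\min\{m,\ LC^2m^2/\epsilon\},$$

in place of the bound $O(LC^2m^5\log m/\epsilon)$ of Hush and Scovel.

As an example, fix $C$, $L$ and $\delta$, and suppose that the ordered eigenvalues satisfy $\sigma_j=O(mj^{-p})$ for some $p>1$. Then $d=O(m^{1/p})$. Up to logarithms the bounds compare as follows.

| Method | Time | Storage |
|---|---|---|
| Hush and Scovel | $m^4$ | $m$ |
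| List and Simon, or accelerated coordinate methods | $m^2$ | $m$ |
| Nyström factor followed by a linear solver | $m^{1+(\omega-1)/p}$ | $m^{1+1/p}$ |
| Theorem 5 | $m^{1+1/p}$ | $m$ |

### 5.5 A Lower Bound

We now consider arbitrary randomized algorithms that know the labels and access the samples only by evaluating $K(x_i,x_j)$. The proof hides the samples in orthogonal clusters. This construction was used by Cesa-Bianchi, Mansour, and Shamir (2015), and by Fernández, Woodruff, and Yasuda (2019), who obtained a bound of order $md$ for kernel ridge regression.

**Theorem 6.** *Let $0<\delta\le1/4$, $CL\ge\delta$, and let $n$ be an integer with $1\le n\le m/(50\ln m)$. Consider the instances with $Q_{ii}\le L$ and $\operatorname{rank}Q\le2n$, all of which have $d\le2n$. Suppose that on each of them an algorithm returns, with probability at least $9/10$, a feasible $\lambda$ with $R(\lambda)\ge(1-\delta)R^*$ within $q$ kernel evaluations. Then $q\ge mn/14400$.*

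*Proof.* We may assume that the algorithm always stops within $q$ evaluations and returns a feasible point, by returning $0$ otherwise. Let $r=\lfloor m/(5n)\rfloor$. The hypothesis on $n$ implies $r\ge\max\{32,8\ln m\}$ and $m\le6rn$. Let $e_1,\dots,e_{2n}$ be orthogonal vectors of squared norm $32\delta/(Cr)\le L$.

The negative class consists of $r$ copies of each of $e_1,\dots,e_n$. Each of the remaining $m-rn\ge4rn$ samples is positive, and its $z_i$ is drawn independently and uniformly from $e_1,\dots,e_{2n}$. For a positive sample put $s_i=1$ if $z_i\in\{e_1,\dots,e_n\}$, and $s_i=-1$ otherwise. Let $A=Crn$. For the returned $\lambda$ let $X=\sum_{y_i=1}s_i\lambda_i$. We bound $EX$ from both sides.

By the Chernoff bound, with probability at least $1-n\exp(-r/4)\ge0.99$ each of $e_1,\dots,e_n$ is drawn at least $r$ times. Every negative sample can then be matched with an identical positive one, so $R^*\ge2A$.

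A feasible $\lambda$ gives both classes the same total weight $W\le A$. Let $W'$ be the weight of the positive samples with $s_i=-1$. In $Z\lambda$ the coefficients of $e_{n+1},\dots,e_{2n}$ sum to $W'$, and those of $e_1,\dots,e_n$ sum to $-W'$. By the Cauchy–Schwarz inequality,

$$R(\lambda)\le2W-32\delta W'^2/A.$$

So $R(\lambda)\ge2(1-\delta)A$ forces $W\ge3A/4$ and $W'\le A/4$, and hence $X=W-2W'\ge A/4$. This happens with probability at least $0.89$, and $X\ge-A$ always. Therefore

$$EX\ge A/10\ge Cm/60.\tag{15}$$

For the upper bound fix a positive sample $i$, the random choices of the algorithm, and all the other samples. Consider the *null run*, in which every evaluation $K(x_i,x_j)$ with $j\ne i$ is answered by $0$. Let $\lambda_i^0$ be the weight it assigns to sample $i$. This weight is independent of $z_i$, so $E(s_i\lambda_i^0)=0$.

Let $h=\lfloor n/60\rfloor$. The first $h$ evaluations of the null run that pair $i$ with another sample involve at most $h$ of the vectors $e_j$. With probability at least $1-1/120$, $z_i$ is none of these. In that case the true run agrees with the null run unless it makes more than $h$ such evaluations. If $q_i$ is the number of them in the true run, then

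$$\Pr(\lambda_i\ne\lambda_i^0)\le\frac1{120}+\frac{Eq_i}{h+1}.$$

Since $\sum_iq_i\le2q$ and $|\lambda_i-\lambda_i^0|\le C$, we obtain $EX\le C(m/120+120q/n)$. Comparison with (15) gives the result. ♦

## 6 Discussion

Earlier improvements of the bound of Hush and Scovel lowered the number of iterations. Theorem 5 lowers the cost of an iteration from $m$ to $\tilde O(1+d)$, while keeping the accelerated iteration count and nearly linear storage. For any fixed $\delta\le1/4$ and fixed $CL\ge\delta$, Theorems 5 and 6 show that the complexity of (2) on instances of effective dimension at most $d\in[2,m]$ is $md$ up to logarithms. In this range additional storage can save only logarithmic factors.

Related ideas have been developed for least squares. Rudi, Carratino, and Rosasco (2017) combine landmarks with an iterative solver, and they store and factor the Gram matrix of the landmarks. Abedsoltan, Belkin, and Pandit (2023) avoid that matrix by projecting iteratively onto the landmarks. Agarwal et al. (2020) combine leverage score sampling with accelerated coordinate descent when the features are explicit. We know of no earlier bound of the form (1) for the SVM dual, even with unrestricted storage.

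The result has several limitations. The algorithm is randomized and is not an instance of the model algorithm of Hush and Scovel, because it works with an approximate criterion and enforces the equality constraint only at the end. When $d$ is of order $m$ it does not improve on (8). At very high accuracy, interior point methods are faster if their storage can be afforded. The logarithmic factors are large, and we make no claim about practical performance. Finally, Theorem 6 does not account for the factor $\sqrt{1+CL/\delta}$, and we leave open whether this factor can be reduced in nearly linear storage.
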